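# Nearly Linear Oracle Complexity of Continuous M-convex Minimization on a Known Generalized Polymatroid

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider M-convex functions of $n$ real variables whose effective domain is a generalized polymatroid in $[0,L]^n$. The domain is either known, or is an unknown polymatroid. We give a randomized algorithm that finds a point within distance $\varepsilon$ of a minimizer with $\tilde O(n\log(nL/\varepsilon))$ function evaluations. No smoothness or strong convexity is assumed. For unknown polymatroids the bound is optimal up to logarithmic factors, while unknown generalized polymatroids require $\Omega(n^2)$ evaluations. Under the same assumptions on the domain, an M-convex function of integer variables is minimized exactly with $\tilde O(n\log(nL))$ evaluations of its convex closure. The main tool is a splitting theorem, which divides the problem into two halves with an error bounded by a known linear form.

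**Keywords:** M-convex function, generalized polymatroid, oracle complexity, resource allocation, mirror descent.

## 1 Introduction

A separable convex function can be minimized over a polymatroid with $O(n)$ oracle calls per bit of accuracy (Hochbaum [6]). For a general convex function given by its values, known methods use about $n^2$ evaluations (Lee, Sidford and Vempala [8]). Murota and Shioura [11] introduced M-convex functions on generalized polymatroids (g-polymatroids), now called M$^\natural$-convex functions, to explain why resource allocation and similar nonlinear problems are easy. It is natural to ask whether the whole class is as easy as its separable members.

The published bounds are far from this. In integer variables, the greedy algorithms of [11] were followed by scaling algorithms with $O(n^3\log(L/n))$ evaluations [17, 18]; see [16] for an account of these bounds. In real variables, the class was developed in [12, 13] and used for relaxations in [9]. There we know of no published bound better than the one for general convex functions.

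Let $V$ be a set of $n\ge2$ elements and let $0\notin V$. For $x\in\mathbf R^V$ put $x(S)=\sum_{u\in S}x(u)$ for $S\subseteq V$, and $x(0)=-x(V)$. Let $\chi_u$ and $\chi_S$ denote characteristic vectors, with $\chi_0=\mathbf 0$. The sets $\mathrm{supp}^{+}(x)$ and $\mathrm{supp}^{-}(x)$ of positive and negative coordinates are taken in $V\cup\{0\}$. We write $\|x\|=\sum_{u\in V}|x(u)|$. A closed proper convex function $f:\mathbf R^V\to\mathbf R\cup\{+\infty\}$ is *M$^\natural$-convex* if it satisfies

**(EXC)** $\forall x,y\in\mathrm{dom}\,f$, $\forall u\in\mathrm{supp}^+(x-y)$, $\exists v\in\mathrm{supp}^-(x-y)$ such that, for all sufficiently small $\alpha>0$,
$$f(x)+f(y)\ge f(x-\alpha(\chi_u-\chi_v))+f(y+\alpha(\chi_u-\chi_v)).$$

We assume that $\mathrm{dom}\,f$ is a g-polymatroid contained in $[0,L]^V$, where $L$ is given. We count exact evaluations of $f$ in either of two models.

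**(K)** $\mathrm{dom}\,f$ is known. Computations with it, such as linear programming, are not counted.

**(P)** $\mathrm{dom}\,f$ is an unknown polymatroid. The algorithm learns about it only by receiving the value $+\infty$.

**Theorem 1.1** *Let $f$ be as above, $0<\varepsilon\le L$, $0<\delta<1/2$ and $\Lambda=\log_2(nL/\varepsilon)$. In each of the models (K) and (P), a randomized algorithm makes*
$$O\big(n\,\Lambda\,\log^7 n\,\log(n\Lambda/\delta)\big)\tag{1}$$
*evaluations and, with probability at least $1-\delta$, returns $x\in\mathrm{dom}\,f$ with $\|x-x^*\|\le\varepsilon$ for some minimizer $x^*$ of $f$. In model (K), the evaluations can be grouped into $O(\Lambda\log^6 n)$ parallel rounds.*

The bound is nearly optimal in model (P), and some assumption on the domain is necessary.

**Theorem 1.2** *Consider randomized algorithms that achieve accuracy $\varepsilon\le L/3$ with probability at least $2/3$.*

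(i) *In model (P), at least $n\log_2\lfloor L/(3\varepsilon)\rfloor-1$ evaluations are needed.*

(ii) *If $\mathrm{dom}\,f$ is an unknown g-polymatroid of which one point is given, $\Omega(n^2)$ evaluations are needed.*

Theorem 1.1 has an exact consequence for the functions of [11].

**Corollary 1.3** *Let $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ be M$^\natural$-convex with $\mathrm{dom}\,f\subseteq[0,L]^V$, $L\ge1$. Suppose that its convex closure $\bar f$ can be evaluated, in model (K) or (P). Then an integer minimizer of $f$ can be found with probability at least $1-\delta$. The number of evaluations of $\bar f$ is bounded by (1) with $\Lambda=\log_2(3nL)$.*

The algorithm sorts the marginal costs at a point $y$, cuts $V$ at the median, and treats each half with the other half frozen at $y$. This is generally wrong for a nonseparable function. We prove that the error is at most $2\langle s,y-x^*\rangle$, where $s$ is a known $\{0,\pm1\}$-vector. Such linear forms are what mirror descent makes small on average. A polylogarithmic number of steps, stopped at a random time, therefore gives a point at which the problem splits almost exactly.

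Splitting according to marginal costs goes back to the decomposition algorithms of Fujishige [1] and Groenevelt [5] for separable functions. Mirror descent is due to Nemirovski and Yudin [15], and we use the hyperbolic mirror map of Ghai, Hazan and Singer [4]. The closest nonseparable result known to us is that of Jambulapati et al. [7]. By a different method, they solve linear systems in the pseudoinverse of a graph Laplacian in $\tilde O(n^2)$ time; this is an unconstrained quadratic M-convex problem.

Section 2 gives examples. Section 3 proves the splitting theorem, and Section 4 derives Theorem 1.1 from it. The remaining proofs are in the Appendix.

## 2 Examples of M-convex Functions in Real Variables

The following functions are known to be M$^\natural$-convex; see [10].

**Example 2.1 (Quasi-separable convex function)** Let $f(x)=\varphi(x(V))+\sum_{u\in V}\varphi_u(x(u))$ on a bounded g-polymatroid, where $\varphi$ and $\varphi_u$ are finite convex functions.

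**Example 2.2 (Min-cost flow)** In a network with finite capacities and finite convex arc costs, let $f(x)$ be the least cost of a real flow whose boundary on the sinks is $x$. The domain depends only on the network and its capacities, so model (K) applies when only the costs are hidden. For integer capacities and piecewise linear costs with integer breakpoints, $f$ is the convex closure of the function in [11, Example 2.2]. A fractional evaluation is then one flow computation, just as an integral one is.

**Example 2.3 (Quadratic function)** Let $A$ be the inverse of a positive definite, diagonally dominant matrix with nonpositive off-diagonal entries. Then $x^{\top}Ax-\langle b,x\rangle$, restricted to a box, is M$^\natural$-convex [14].

**Example 2.4 (Gross substitutes)** The negative of a gross substitutes valuation on $\{0,1\}^V$ is M$^\natural$-convex [3]. The augmenting algorithm of [11] finds a demanded set with $O(n^2)$ evaluations. By Corollary 1.3, $\tilde O(n)$ evaluations of the concave closure of the valuation suffice.

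## 3 Splitting Structure

The property (EXC) is preserved by restriction to a box, by fixing variables, by adding a finite separable convex function, and by the reflection $x\mapsto-x$.

In this section $g:\mathbf R^U\to\mathbf R\cup\{+\infty\}$ is M$^\natural$-convex, has a compact domain, and is strictly convex on it. All minimizers below are therefore unique. For a price vector $p\in\mathbf R^U$ we put $p(0)=0$ and $g_p(x)=g(x)-\langle p,x\rangle$. The restriction of $x$ to $W\subseteq U$ is written $x_W$.

**Theorem 3.1** *Let $z$ minimize $g(x)-\mu x(U)$ and let $y$ minimize $g_p$. Let $\{W,Z\}$ be a partition of $U$ with $p\ge\lambda$ on $W$ and $p\le\lambda$ on $Z$. Define*
$$a=\arg\min\{g(x)-\max(\lambda,\mu)\,x(W)\mid x_Z=y_Z\},$$
$$b=\arg\min\{g(x)-\min(\lambda,\mu)\,x(Z)\mid x_W=y_W\}.$$
*Put $s=\chi_W$ if $\lambda\ge\mu$, and $s=-\chi_Z$ otherwise. Then*
$$\|a_W-z_W\|+\|b_Z-z_Z\|\le2\langle s,y-z\rangle .$$

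We use a standard comparison argument.

**Lemma 3.2** *Let $x$ minimize $g_p$ over a convex set $X$, let $y$ minimize $g_q$ over a convex set $Y$, and suppose $x,y\in\mathrm{dom}\,g$. Let $u\in\mathrm{supp}^+(x-y)$ and let $v$ be given by (EXC). If $x-\alpha(\chi_u-\chi_v)\in X$ and $y+\alpha(\chi_u-\chi_v)\in Y$ for small $\alpha>0$, then $p(u)-q(u)>p(v)-q(v)$.*

**Proof.** By uniqueness of the minimizers,
$$g(x-\alpha(\chi_u-\chi_v))>g(x)-\alpha(p(u)-p(v)),$$
$$g(y+\alpha(\chi_u-\chi_v))>g(y)+\alpha(q(u)-q(v)).$$
Add these inequalities and apply (EXC). ■

**Proof of Theorem 3.1.** Subtracting $\mu x(U)$ from $g$, we may assume $\mu=0$. Reflection negates the prices and interchanges $W$ and $Z$, so we may also assume $\lambda\ge0$. Put $q=\lambda\chi_U$, and consider the relaxed problems
$$a'=\arg\min\{g_q(x)\mid x_Z\le y_Z\},\qquad b'=\arg\min\{g(x)\mid x_W\ge y_W\}.$$

*Claim 1.* $a'=a$ and $a(W)\le y(W)$.

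Suppose $y(u)>a'(u)$ for some $u\in Z\cup\{0\}$, and apply Lemma 3.2 to $y,a',u$. Since $a'(v)>y(v)$, we have $v\in W\cup\{0\}$. A small exchange preserves $a'_Z\le y_Z$. Hence $0\ge p(u)-q(u)>p(v)-q(v)\ge0$, a contradiction. Thus $a'_Z=y_Z$ and $a'(U)\le y(U)$.

*Claim 2.* $a_W\ge z_W$.

Suppose $z(u)>a'(u)$ for some $u\in W$, and apply Lemma 3.2 to $z,a',u$. The exchange increases no coordinate of $a'$ in $Z$. Hence $-\lambda>-q(v)\ge-\lambda$, a contradiction.

*Claim 3.* $b'=b$.

Suppose $b'(u)>y(u)$ for some $u\in W$, and apply Lemma 3.2 to $b',y,u$. Then $v\in Z\cup\{0\}$, and a small exchange preserves $b'_W\ge y_W$. Hence $\lambda\le p(u)<p(v)\le\lambda$, a contradiction.

*Claim 4.* $b_Z\le z_Z$ and $b(U)\ge z(U)$.

Suppose $b'(u)>z(u)$ for some $u\in Z\cup\{0\}$, and apply Lemma 3.2 to $b',z,u$. The exchange decreases no coordinate of $b'$ in $W$. Both price vectors vanish, so we obtain $0>0$.

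Claims 1 and 2 give $\|a_W-z_W\|=(a-z)(W)\le(y-z)(W)$. Claim 4 gives $\|b_Z-z_Z\|=(z-b)(Z)\le(b-z)(W)=(y-z)(W)$. ■

Theorem 3.1 needs an exact subgradient, whereas the oracle returns only values. Difference quotients turn out to be an exact subgradient at a nearby point.

**Lemma 3.3** *Let $h>0$ and suppose $y+h\chi_u\in\mathrm{dom}\,g$ for all $u\in U\cup\{0\}$. Put $p(u)=(g(y+h\chi_u)-g(y))/h$. Then the minimizer $\hat y$ of $g_p$ satisfies $\|\hat y-y\|\le2|U|h$.*

**Proof.** The function $g_p$ takes the same value at all the points $w_u=y+h\chi_u$, $u\in U\cup\{0\}$. Suppose $\hat y(u)>w_u(u)$. By (EXC) and the uniqueness of $\hat y$, there are $v\ne u$ and $\alpha>0$ with
$$g_p(w_u+\alpha(\chi_u-\chi_v))<g_p(w_u).$$
The point $w_u$ lies strictly between $w_u+\alpha(\chi_u-\chi_v)$ and $w_v$, so this contradicts convexity. Therefore $\hat y\le y+h\chi_U$ and $\hat y(U)\ge y(U)$, which imply the bound. ■

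The next lemma allows us to freeze variables at $y$ in place of the unknown point $\hat y$.

**Lemma 3.4** *Let $\{W,Z\}$ be a partition of $U$ and let $y,y'\in\mathrm{dom}\,g$. Let $x$ and $x'$ minimize $g$ subject to $x_Z=y_Z$ and $x'_Z=y'_Z$, respectively. Then $\|x_W-x'_W\|\le\|y_Z-y'_Z\|$.*

**Proof.** Fix $K>0$. For $b\in\mathbf R^Z$, let $x^b$ minimize $g(x)+K\sum_{v\in Z}(x(v)-b(v))^2$. First suppose $b\le b'$, and extend $e=b'-b$ by zero to $W\cup\{0\}$. We claim that $x^{b'}\le x^b+e$ on $U\cup\{0\}$.

If this fails at $u$, then (EXC) applies to $x^{b'},x^b,u$ and gives $v$ with $x^{b'}(v)<x^b(v)\le x^b(v)+e(v)$. In each affected coordinate of $Z$, a small exchange moves $x^{b'}-b'$ and $x^b-b$ towards each other by the same amount. It therefore increases neither the sum of the two penalties nor the sum of the two values of $g$. This contradicts uniqueness.

Thus $x^b-x^{b'}$ is nonnegative on $W\cup\{0\}$, and its sum there is $(x^{b'}-x^b)(Z)\le\|b'-b\|$. For arbitrary $b$ and $b'$, comparison with their coordinatewise minimum gives $\|x^b_W-x^{b'}_W\|\le\|b-b'\|$.

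Now take $b=y_Z$ and $b'=y'_Z$, and let $K\to\infty$. Compactness, lower semicontinuity and uniqueness give $x^b\to x$ and $x^{b'}\to x'$. ■

## 4 Minimization by Splitting

Until the proof of Theorem 1.1, we assume that $f$ is strictly convex on its domain, with minimizer $x^*$. In model (K) we also assume that $\mathrm{dom}\,f$ has an interior point. Put
$$H=\lceil\log_2n\rceil,\quad\Theta=\lceil\ln(4n+1)\rceil,\quad M=1000H\Theta,\quad\eta=\frac1{10HM},\quad T=10HM^2 .$$
Then $\eta T=M$, $5\eta^2T=1/(2H)$ and $T=O(\log^5n)$. Let $Q$ be the least power of two with $Q\ge5n/\eta$.

**Theorem 4.1** *Let $R>0$ and $h=R/Q$. Suppose that $c\ge\mathbf 0$ satisfies $\|c-x^*\|\le R$, and that $c\in h\mathbf Z^V$ in model (P). With $O(n\log^7n)$ evaluations we can find a random point $\hat x\ge\mathbf 0$ such that $\mathbf E\|\hat x-x^*\|\le R/24$. In model (P), $\hat x\in h\mathbf Z^V$.*

Let $B$ be the box with lower corner $l=\max(c-2R\chi_V,\mathbf 0)$ and upper corner $c+2R\chi_V$. It contains $c$ and $x^*$.

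A *block* is a triple $(U,g,\mu)$, where $\mu\in\mathbf R$ and $g$ is obtained from $f$ by restricting to $B$ and fixing the variables outside $U$. Its *target* is the minimizer $z$ of $g(x)-\mu x(U)$. The block is *admissible* if

- in model (K), $\mathrm{dom}\,g$ has an interior point;
- in model (P), $\mathrm{dom}\,g-l_U$ is a polymatroid containing $h\chi_u$ for all $u\in U$.

The following lemma deals with infeasible points. It is proved in Appendix A.

**Lemma 4.2** *Let $(U,g,\mu)$ be admissible, and let $x\in\mathbf R^U$ lie in the projection of $B$. With $O(|U|\log n)$ evaluations we can find $y,t\in\mathbf R^U$ and $h'\in(0,h]$ such that*

(i) *$y+h'\chi_u\in\mathrm{dom}\,g$ for all $u\in U\cup\{0\}$;*

(ii) *$\|t\|_\infty\le1$, and $\|x-y\|\le\langle t,x-w\rangle+2|U|h$ for all $w\in\mathrm{dom}\,g$;*

(iii) *fixing any proper subset of the variables at $y$ gives an admissible block.*

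A *probe* at $x$, for $|U|\ge2$, is the following deterministic operation. Find $y,t,h'$ by Lemma 4.2, and compute $p(u)=(g(y+h'\chi_u)-g(y))/h'$. Let $W$ consist of $\lfloor|U|/2\rfloor$ elements with the largest values of $p$. Put $Z=U\setminus W$ and $\lambda=\min_{u\in W}p(u)$. The probe returns the two *children*
$$\big(W,\ g(\cdot,y_Z),\ \max(\lambda,\mu)\big),\qquad\big(Z,\ g(y_W,\cdot),\ \min(\lambda,\mu)\big).$$
It also returns $d=s+t$, where $s$ is as in Theorem 3.1. The children are admissible, and $\|d\|_\infty\le2$.

**Lemma 4.3** *Let $z$ be the target of the block and let $z'$ be the concatenation of the targets of its children. Then*
$$\|z'-z\|\le2\langle d,x-z\rangle+10|U|h .$$

**Proof.** Put $m=|U|h$, and let $\hat y$ minimize $g_p$. Lemma 3.3 gives $\|\hat y-y\|\le2m$. Theorem 3.1 at $\hat y$, followed by Lemma 3.4 for each child, gives
$$\|z'-z\|\le2\langle s,\hat y-z\rangle+2m.$$
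By Lemma 4.2(ii),
$$\langle s,\hat y-z\rangle\le\langle s,x-z\rangle+\|x-y\|+2m\le\langle d,x-z\rangle+4m.\qquad■$$

We now choose $x$ by mirror descent. Put $\beta=R/n$, so that $h\le\eta\beta/5$. For $\theta\in\mathbf R^U$ define
$$x^\theta(u)=c(u)+\beta\sinh\theta(u).$$
Let $I_u$ be the interval of those $\theta(u)$ for which $l(u)\le x^\theta(u)\le c(u)+2R$. Then $0\in I_u\subseteq[-\Theta,\Theta]$. The algorithm below takes an admissible block and a vector $\theta\in\prod_{u\in U}I_u$.

**Splitting Algorithm**

STEP 0: If $|U|=1$, consider the points of $\mathrm{dom}\,g$ spaced by $h$ from its left end. By binary search, find and return the first such point $\xi$ with $g(\xi+h)-g(\xi)\ge\mu h$.

STEP 1: Choose $\tau\in\{0,\dots,T-1\}$ uniformly at random.

STEP 2: Repeat $\tau$ times: probe at $x^\theta$ to obtain $d$, and replace each $\theta(u)$ by the point of $I_u$ nearest to $\theta(u)-\eta d(u)$.

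STEP 3: Probe at $x^\theta$. Apply the algorithm to the two children, with $\theta_W$ and $\theta_Z$, and return the concatenation of the results.

Each block makes only one pair of recursive calls, and the children inherit $\theta$. This lets one potential serve the whole recursion:
$$\Psi(\theta,z)=\sum_{u\in U}\Big[\beta\cosh\theta(u)-\theta(u)\big(z(u)-c(u)\big)+\Theta\,|z(u)-c(u)|\Big].$$
Since $|\theta(u)|\le\Theta$, we have
$$\Psi(\theta,z)\ge\sum_{u\in U}\beta\cosh\theta(u)\ge|U|\beta,\qquad\Psi(\theta,z')\le\Psi(\theta,z)+2\Theta\|z'-z\|.\tag{2}$$

**Lemma 4.4** *Suppose $|U|\ge2$, and put $\Psi_0=\Psi(\theta,z)$ for the input $\theta$ and the target $z$. Let $\theta'$ be the vector used in STEP 3, and let $z'$ be the concatenated targets of the children. Then*
$$\mathbf E\|z'-z\|\le4\Psi_0/M,\qquad\mathbf E\,\Psi(\theta',z')\le e^{1/H}\Psi_0 .$$

**Proof.** For the analysis, let STEP 2 run $T$ times, producing $\theta_0,\dots,\theta_T$. This sequence does not depend on $\tau$. Let $d_j$ and $z'_j$ belong to the probe at $x^{\theta_j}$. Put $\Psi_j=\Psi(\theta_j,z)$ and $\Delta_j=\|z'_j-z\|$.

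As a function of $\theta(u)$, the $u$-th term of $\Psi$ has derivative $x^\theta(u)-z(u)$ and second derivative $\beta\cosh\theta(u)$. It is convex and its minimizer lies in $I_u$, so projection onto $I_u$ does not increase it. Over a step of length at most $2\eta$, the value of $\cosh$ at most doubles. Taylor's formula and (2) give
$$\Psi_{j+1}\le(1+4\eta^2)\Psi_j-\eta\langle d_j,x^{\theta_j}-z\rangle .$$
By Lemma 4.3, the inner product is at least $\Delta_j/2-5|U|h$. Also $5|U|h\le\eta|U|\beta\le\eta\Psi_j$. Hence
$$\Psi_{j+1}\le(1+5\eta^2)\Psi_j-\eta\Delta_j/2.\tag{3}$$

Put $\gamma=e^{5\eta^2T}=e^{1/(2H)}<2$. Iterating (3) and using $\Psi_T\ge0$, we obtain
$$\Psi_j\le\gamma\Psi_0\quad(0\le j\le T),\qquad \frac\eta2\sum_{j<T}\Delta_j\le\gamma\Psi_0.$$
Thus $\mathbf E\Delta_\tau\le2\gamma\Psi_0/M\le4\Psi_0/M$. Finally, (2) gives
$$\mathbf E\,\Psi(\theta',z')\le\gamma(1+4\Theta/M)\Psi_0\le e^{1/H}\Psi_0.\qquad■$$

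**Proof of Theorem 4.1.** We show by induction that, if $|U|\le2^k$, the output $\hat x$ of the splitting algorithm satisfies
$$\mathbf E\|\hat x-z\|\le|U|h+\frac{4k}Me^{k/H}\Psi(\theta,z).\tag{4}$$
For $|U|=1$, convexity gives $|\xi-z|\le h$. Otherwise both children have at most $2^{k-1}$ variables, and their potentials sum to $\Psi(\theta',z')$. The induction hypothesis gives
$$\mathbf E\|\hat x-z\|\le\mathbf E\|z'-z\|+|U|h+\frac{4(k-1)}Me^{(k-1)/H}\,\mathbf E\,\Psi(\theta',z'),$$
and (4) follows from Lemma 4.4.

We start with $\mu=0$ and $\theta=\mathbf 0$. In model (K), take $U=V$. This block is admissible because $B$ contains a neighbourhood of $x^*$ in $\mathrm{dom}\,f$.

In model (P), $\mathbf 0\le l\le x^*$ implies $l\in\mathrm{dom}\,f$. Take $U=\{u\in V\mid l+h\chi_u\in\mathrm{dom}\,f\}$, and fix the other variables at $l$, both in the block and in the output. (If $U=\emptyset$, return $l$.) This block is admissible. For $u\notin U$ we have $0\le x^*(u)-l(u)<h$. By Lemma 3.4, the target extended by $l$ is within $2nh$ of $x^*$.

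In both models the initial potential is at most $R+\Theta(R+2nh)\le3\Theta R$. By (4) with $k=H$,
$$\mathbf E\|\hat x-x^*\|\le3nh+\frac{12eH\Theta}{M}R\le\frac R{24}.$$
The blocks at each depth are disjoint, and each makes at most $T$ probes. The number of evaluations is therefore $O(HTn\log n)=O(n\log^7n)$. ■

**Proof of Theorem 1.1.** We first keep the two extra assumptions. A *phase* applies Theorem 4.1 independently $k$ times. It selects an output that is within $R/3$ of more than half of the outputs.

By Markov's inequality, each output is within $R/6$ of $x^*$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, with probability at least $1-e^{-k/8}$. In that event a selection exists, and every possible selection is within $R/2$ of $x^*$. We take it as the new $c$ and halve $R$. If an unsuccessful phase makes some later instruction impossible, the algorithm stops.

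Start from $c=\mathbf 0$ and $R=nL$, and continue until $R\le\varepsilon'=\varepsilon/(8n)$. There are $O(\Lambda)$ phases. Taking $k=O(\log(n\Lambda/\delta))$ makes the total failure probability at most $\delta/n$ and gives the bound (1). In model (P), return $\max(c-\varepsilon'\chi_V,\mathbf 0)$. This point is below $x^*$, hence feasible, and it is within $(n+1)\varepsilon'\le\varepsilon/2$ of $x^*$.

*Domains of any dimension in model (K).* With the coordinate $x(0)$ included, $\mathrm{dom}\,f$ is a base polyhedron. Its affine hull is given by equations $x(C_i)=\text{const}$, where the sets $C_i$ partition $V\cup\{0\}$ [2, Section 3.3].

Fix $x^\circ\in\mathrm{dom}\,f$, and let $x^i$ minimize $f$ among the points that agree with $x^\circ$ outside $C_i$. Then $x^i=x^*$ on $C_i$. Otherwise there is $u\in C_i\cap\mathrm{supp}^+(x^i-x^*)$. Its partner in (EXC) must lie in $C_i$, and Lemma 3.2 gives $0>0$.

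Let one element of $C_i$ play the role of $0$, using $0$ itself if $0\in C_i$. Finding $x^i$ is then a full-dimensional M$^\natural$-convex problem in $|C_i|-1$ variables. Solve each nontrivial one as above. The analysis holds with the same parameters, since it uses $n$ only as an upper bound on the number of variables. The cost is proportional to $|C_i|-1$, so (1) still holds, and all problems succeed with probability at least $1-\delta$. The assembled point is within $2n\varepsilon'$ of $x^*$. Return a nearest point of $\mathrm{dom}\,f$; it is within $4n\varepsilon'=\varepsilon/2$ of $x^*$.

In model (K), the evaluations of a probe form a single round (Appendix A). Components, repetitions, and blocks of equal depth run in parallel. A phase therefore takes $O(HT+\log n)=O(\log^6n)$ rounds.

*Removal of strict convexity.* Apply the algorithm to $f_\kappa(x)=f(x)+\kappa\sum_{u\in V} x(u)^2$, where $\kappa$ is a positive infinitesimal. The algorithm uses values only to test finiteness and to compare difference quotients with each other or with zero. These comparisons can be made lexicographically.

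There are finitely many outcomes of the random choices, hence finitely many comparisons in all. So the symbolic execution coincides with the execution on $f_\kappa$ for every sufficiently small real $\kappa>0$. By compactness and lower semicontinuity, the minimizer of $f_\kappa$ is within $\varepsilon/2$ of $\arg\min f$ for small $\kappa$. ■

## 5 Concluding Remarks

**Remark 5.1** The restriction of $f$ to a nonempty layer $\{x\in\mathrm{dom}\,f\mid x(V)=k\}$ satisfies (EXC), and its domain is a base polyhedron. In model (K), Theorem 1.1 and Corollary 1.3 therefore apply to the minimization on a prescribed layer studied in [11].

**Remark 5.2** In model (P), all evaluations of a phase lie on the grid $h\mathbf Z^V$. Suppose that $f$ is the convex closure of a function of integer variables, and round the initial $R$ up to a power of two. The phases with $h\ge1$ then use only integer points. They bring $c$ within $O(Q)=O(n\log^3n)$ of a minimizer.

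**Remark 5.3** The exact answer in Corollary 1.3 uses fractional evaluations, which are in general stronger than integral ones. We have not proved a nearly linear bound for exact minimization from integer evaluations alone. We also do not know whether the algorithm can be derandomized, or whether polylogarithmically many full gradients per bit suffice. The present algorithm takes its difference quotients at different points for different blocks.

## Appendix: Proofs

### A The Proof of Lemma 4.2

*Model (K).* Let $y^\circ$ be a point of $\mathrm{dom}\,g$ nearest to $x$. By linear programming duality, there is $t$ with $\|t\|_\infty\le1$ and $\langle t,x-w\rangle\ge\|x-y^\circ\|$ for all $w\in\mathrm{dom}\,g$. Choose an interior point $y$ with $\|y-y^\circ\|\le|U|h$, and then $h'\le h$ small enough for (i). Property (ii) follows. Property (iii) holds because a coordinate slice through an interior point has an interior point. No evaluation is used.

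*Model (P).* Translate so that $l_U=\mathbf 0$. Write $\mathrm{dom}\,g=\{w\ge\mathbf 0\mid w(S)\le\rho(S)\ (S\subseteq U)\}$, where $\rho$ is the rank function.

Start from $y^\circ=\mathbf 0$. For each $u$ in turn, raise $y^\circ(u)$ to the largest multiple of $h$ that is at most $x(u)$ and keeps $y^\circ$ feasible. Binary search takes $O(\log Q)=O(\log n)$ evaluations per coordinate. Put
$$A=\{u\in U\mid y^\circ+h\chi_u\notin\mathrm{dom}\,g\},\qquad t=\chi_A,\qquad y=\max(y^\circ-h\chi_U,\mathbf 0),\qquad h'=h.$$

For (i), let $u\in S\subseteq U$. If $y^\circ(S)>0$, then $y(S)+h\le y^\circ(S)\le\rho(S)$. Otherwise $y(S)+h=h\le\rho(S)$ by admissibility.

For (ii), each $u\in A$ lies in a set $S_u$ with $\rho(S_u)-y^\circ(S_u)<h$, and $S_u\subseteq A$. The function $\rho-y^\circ$ is nonnegative and submodular, hence subadditive. Therefore
$$w(A)\le\rho(A)\le y^\circ(A)+|A|h\qquad(w\in\mathrm{dom}\,g).$$
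A step that was infeasible during the construction remains infeasible at its end. Thus $x(u)-y^\circ(u)<h$ for $u\notin A$, and
$$\|x-y^\circ\|\le(x-y^\circ)(A)+|U\setminus A|\,h\le(x-w)(A)+|U|h.$$
Since $\|y-y^\circ\|\le|U|h$, property (ii) follows.

For (iii), fixing some variables at $y$ leaves a polymatroid. It contains $h\chi_u$ for every remaining $u$, by (i) and because a polymatroid is closed downwards. ■

### B The Proofs of Theorem 1.2 and Corollary 1.3

**Proof of Theorem 1.2.** It suffices to consider deterministic algorithms that make $q$ evaluations on a uniformly random member of a finite family.

(i) For $b\in\{3\varepsilon,6\varepsilon,\dots\}^V\cap[0,L]^V$, let $f(x)=-x(V)$ on the box $[\mathbf 0,b]$. The minimizer is $b$, and no output is correct for two instances. Each evaluation has two possible answers. Hence $2^q\ge\frac23\lfloor L/(3\varepsilon)\rfloor^n$.

(ii) Let $x^\circ=(L/2)\chi_V$ be the given point. For distinct $u,v\in V$, let $f(x^\circ+\alpha(\chi_u-\chi_v))=-\alpha$ for $0\le\alpha\le L/2$, and let $f=+\infty$ elsewhere. These $n(n-1)$ functions are M$^\natural$-convex, and their minimizers are at mutual distance at least $L$. A point other than $x^\circ$ has a finite value for at most one of them. The algorithm is therefore correct on at most $q+1$ instances. ■

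**Proof of Corollary 1.3.** The convex closure of an M$^\natural$-convex function with bounded domain in $\mathbf Z^V$ is polyhedral, satisfies (EXC), and agrees with the function on $\mathbf Z^V$ [10, Chapter 6].

Write $V=\{v_1,\dots,v_n\}$ and add $\sum_i\zeta^ix(v_i)$ to $\bar f$. For small $\zeta>0$, the sum has a unique minimizer, namely the lexicographically least integer minimizer of $f$. As in the proof of Theorem 1.1, $\zeta$ can be treated as an infinitesimal, with $\kappa$ smaller than all its powers. Apply Theorem 1.1 with $\varepsilon=1/3$ and round each coordinate to the nearest integer. ■
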